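# STRONG CAUSAL ABSTRACTION IS Π₄ᵖ-COMPLETE FOR CIRCUITS AND CAN BE INDEPENDENT OF ZFC FOR ANALYTIC MAPPINGS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A strong τ-abstraction must realize every high-level intervention and be consistent under every low-level intervention that has a high-level counterpart. Recent work shows that strong abstractions need not be constructive, and that intervention composition identifies those that are. We prove lower bounds on any description of the whole class. First, we construct a full-rank analytic mapping, given by an elementary formula, between two edgeless deterministic models. It is a strong abstraction if and only if every real number lies in Gödel's universe $L$. Thus ZFC, if consistent, does not decide whether it is one. A second such mapping is provably a strong abstraction, but no Borel rule selects low-level implementations of the high-level interventions. Second, for continuous models and mappings, forcing cannot change the answer if the mapping is constructive, if every low-level state is reachable, or if there are at most two real high-level variables. Our example has three. Finally, for finite models and mappings given by circuits, verifying strong abstraction is $\Pi_4^p$-complete. When variables range over bit strings, requiring constructivity makes the problem $\Pi_3^p$-complete, and also restricting the intervention domain makes it $\Pi_2^p$-complete.

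## 1 INTRODUCTION

A causal abstraction connects a detailed structural causal model (SCM) to a coarser one through a mapping τ between their states. In the framework of Beckers & Halpern (2019), τ also determines which low-level interventions implement which high-level ones. The abstraction is strong if every high-level intervention has an implementation and every implementation has the predicted effect. It is constructive if, in addition, the high-level variables read disjoint sets of low-level variables. Beckers and Halpern conjectured that little is needed to pass from the first notion to the second.

Anonymous (2026) showed that regularity is not enough: there are non-constructive strong abstractions with analytic mechanisms and an analytic mapping of full rank. The same paper gives an exact criterion. If every high-level intervention has an implementation, then τ is constructive precisely when intervention composition is preserved on a certain restricted domain.

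That counterexample is still close to a constructive abstraction. Each high-level variable has its own pair of low-level variables, and assigning $(a,a)$ to the pair implements the value $a$. These implementations are explicit and compose correctly. One might therefore hope to extend the criterion to a structure theorem for all strong abstractions. We examine this possibility through three questions: *(i) Can implementations always be chosen compositionally, or at least by a Borel rule? (ii) How simple can a characterization of strong abstraction be? (iii) How much of the difficulty is removed by composition, and how much by restricting the domain?*

The answer to the first question is no, even for an analytic mapping of full rank between edgeless deterministic models (Theorem 3).

For the second question, mappings of the same kind express every $\Pi^1_3$ sentence of second-order arithmetic (Theorem 1). One of them is a strong abstraction if Gödel's axiom $V=L$ holds, and is not one if the continuum hypothesis fails (Corollary 2). This is stronger than an encoding of the halting problem, because the answer depends on which real numbers exist. The level $\Pi^1_3$ is optimal for continuous data. So is the use of three high-level variables, and the dependence also disappears under constructivity or full reachability (Theorem 4).

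The difficulty has a finite counterpart. For circuits, verifying strong abstraction is complete for the fourth level of the polynomial hierarchy, even with binary variables, constant models, and a monotone mapping. For variables ranging over bit strings, we also answer the third question exactly. Restricting the domain alone leaves the complexity unchanged. Composition removes one level, and the two together remove two (Theorem 5). These bounds exclude a broad class of normal-form characterizations, unless ZFC is inconsistent or, in the finite case, the hierarchy collapses (Corollary 6).

## 2 PRELIMINARIES

Let $M_L$ and $M_H$ be acyclic SCMs with variables $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$. Their state spaces $\mathcal X$ and $\mathcal Y$ are full products, every variable has at least two values, and $\tau:\mathcal X\to\mathcal Y$ is a mapping. Definitions 2.1–2.3 follow Beckers & Halpern (2019) and Anonymous (2026).

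**Definition 2.1 (Canonical intervention mapping).** A hard intervention $i=(S\leftarrow s)$ has support $\operatorname{supp}(i)=S$ and cylinder $\operatorname{Rst}(i)=\{x:x_S=s\}$. The solution under $i$ in context $e$ is $M_L^i(e)$. The same notation applies at the high level, where $\mathcal I_H^*$ is the set of all hard interventions. Put

$$\omega_\tau(i)=h\iff \tau(\operatorname{Rst}(i))=\operatorname{Rst}(h).$$

In this case $i$ is *canonical* and *implements* $h$. The canonical interventions form the domain $\mathcal I_L^\tau$.

**Definition 2.2 (Abstraction on a domain).** Let $D\subseteq\mathcal I_L^\tau$, and let $\tau_{\mathcal U}$ map low-level contexts to high-level contexts. We call $M_H$ a *τ-abstraction of $M_L$ on $D$* if τ and $\tau_{\mathcal U}$ are surjective, *coverage* $\omega_\tau(D)=\mathcal I_H^*$ holds, and every $i\in D$ is *consistent*:

$$\tau(M_L^i(e))=M_H^{\omega_\tau(i)}(\tau_{\mathcal U}(e))\quad\text{for all }e.$$

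The abstraction is *strong* if $D=\mathcal I_L^\tau$.

An intervention whose cylinder image is a single point is always consistent, because $M_L^i(e)\in\operatorname{Rst}(i)$.

**Definition 2.3 (Constructivity and composition).** Let $R_j$ be the set of coordinates on which $\tau_j$ depends. Write $R_K=\bigcup_{j\in K}R_j$ and $B_0=[n]\setminus R_{[m]}$. The mapping is *constructive* if the $R_j$ are pairwise disjoint. The *restricted domains* are

$$\mathcal J_\tau=\{i\in\mathcal I_L^\tau:\operatorname{supp}(i)\subseteq B_0\cup R_{\operatorname{supp}(\omega_\tau(i))}\},\qquad
\mathcal J_\tau^{\rm rel}=\{i\in\mathcal J_\tau:\operatorname{supp}(i)\cap B_0=\varnothing\}.$$

The composite $i\circ k$ makes the assignments of both interventions, with priority to $i$. The condition $\mathrm{Comp}_D$ says that $i\circ k\in D$ and $\omega_\tau(i\circ k)=\omega_\tau(i)\circ\omega_\tau(k)$ for all $i,k\in D$.

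We use two results of Anonymous (2026) for surjective τ. Their Equation 5 states that

$$\omega_\tau(\mathcal J_\tau^{\rm rel})=\omega_\tau(\mathcal J_\tau)=\omega_\tau(\mathcal I_L^\tau),\tag{1}$$

so coverage is the same condition on all three domains. Their Theorem 3 states that, under coverage, τ is constructive if and only if $\mathrm{Comp}_{\mathcal J_\tau}$ holds.

**Definition 2.4 (Zero models, reachability, and rules).** The *zero model* $O_n$ has one context and the equations $X_1=\dots=X_n=0$. A model is *fully reachable* if every state is its unintervened solution in some context. An *implementation rule* is a map $\sigma:\mathcal I_H^*\to\mathcal I_L^\tau$ with $\omega_\tau(\sigma(h))=h$ for all $h$.

For real variables, the interventions form a finite disjoint union of Euclidean spaces. Borel rules are defined with respect to this topology.

**Logical complexity.** A formula is $\Pi^1_k$ if it consists of $k$ alternating blocks of quantifiers over reals, starting with $\forall$, followed by an arithmetical formula. It is $\Sigma^1_k$ if the first block is existential. The classes $\Pi_k^p$ and $\Sigma_k^p$ use quantifiers over strings of polynomial length and a polynomial-time predicate. Shoenfield's theorem says that forcing does not change the truth of a $\Pi^1_2$ formula with real parameters (Jech, 2003, Chapter 25).

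## 3 WHEN STRONG ABSTRACTION DEPENDS ON THE AXIOMS

Call a mapping *elementary* if it is given by a finite formula in rational constants, π, arithmetic operations, $\exp$, $\log$, and $\sin$.

**Theorem 1 (Zero models, every $\Pi^1_3$ sentence).** *From any $\Pi^1_3$ sentence Φ one can compute an integer $n$ and an elementary real-analytic surjection $\tau_\Phi:\mathbb R^n\to\mathbb R^3$, of Jacobian rank 3 everywhere, such that ZFC proves*

$$\boxed{O_3\text{ is a strong }\tau_\Phi\text{-abstraction of }O_n\iff\Phi.}$$

*The same equivalence holds for abstraction on either restricted domain.*

**Construction.** We start from an arbitrary real-analytic function $q(\alpha,\beta,\xi,\delta)$, with $\alpha,\beta,\xi\in\mathbb R$ and $\delta\in\mathbb R^d$. Put

$$P_q=\{(\alpha,\beta):\ \forall\xi>0\ \exists\delta\ \ q(\alpha,\beta,\xi,\delta)=0\}.$$

The aim is to make $Y_1\leftarrow\alpha$ implementable exactly when some β satisfies $(\alpha,\beta)\in P_q$. The main obstacle is that a strong abstraction does not let us choose the intervention domain. Every partial assignment whose image happens to be a cylinder must be consistent.

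We control partial assignments with a decoder $\operatorname{dec}:\mathbb R^{\ell+1}\to\mathbb R^\ell$,

$$\operatorname{dec}(x_0,\dots,x_\ell)_l=\frac{\tanh(x_l-x_0)}{e^{x_0}+\dots+e^{x_\ell}},\qquad l=1,\dots,\ell.\tag{2}$$

It is surjective, but fixing any one input confines its output to a bounded set.

The low-level variables form a control block $C$ of size 10 and a data block $Z$ of size $d+5$. They are decoded into

$$p=(a_1,a_2,a_3,b_1,b_2,b_3,\theta_1,\theta_2,\beta)\in\mathbb R^9,\qquad \zeta=(s,\gamma,\rho,t,\delta)\in\mathbb R^{d+4}.$$

With $\vartheta_l=\theta_l+1$, define the following functions of $p$:

$$\begin{aligned}
\lambda&=9\,\big(\sin^2\vartheta_1,\ \cos^2\vartheta_1\sin^2\vartheta_2,\ \cos^2\vartheta_1\cos^2\vartheta_2\big),\\
\nu_j&=a_j+\log\Big(1+\frac{9}{e^{a_1}+e^{a_2}+e^{a_3}}\Big),\qquad
u_j=\nu_j+\nu_j^2\log(\lambda_j+e^{b_j}).
\end{aligned}\tag{3}$$

The function $q$ enters through

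$$\eta=e^\rho\tanh\big(\gamma^2\,q(u_1,\beta,\gamma^2,\delta)^2+t^2\big),\qquad o=(s,\ \gamma^2-\eta^2,\ 2\gamma\eta).\tag{4}$$

Finally, put

$$T_j(p,\zeta)=u_j+\lambda_j\big(o_j+\nu_jo_j^2\big),\qquad \tau_q(c,z)=T\big(\operatorname{dec}(c+c^0),\operatorname{dec}(z)\big).\tag{5}$$

The constant vector $c^0$, specified in Appendix A, does not depend on $q$ and ensures $\tau_q(0)=0$.

Once $C$ is assigned, $Y_j$ is fixed if $\lambda_j=0$. It ranges over all of $\mathbb R$ only if $\lambda_j>0$ and $\nu_j=0$. The pair $(o_2,o_3)$ is the square of a point in the closed upper half-plane. It fills the plane, except for a puncture at each $(\xi,0)$ with $\xi>0$ for which $q(u_1,\beta,\xi,\cdot)$ has no zero. An implementation of $Y_1\leftarrow\alpha$ must therefore supply a value of β that leaves no puncture.

**Proposition 3.1 (Prescribing the implementations).** *For every real-analytic $q$, the mapping $\tau_q:\mathbb R^{d+15}\to\mathbb R^3$ is analytic and surjective, with Jacobian rank 3 everywhere. Moreover:*

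1. *Every canonical intervention is consistent for the models $O_{d+15}$ and $O_3$.*
2. *Every high-level intervention whose support is not $\{1\}$ has an implementation.*
3. *Every implementation of an intervention on one or two high-level variables has support exactly $C$.*
4. *If $C\leftarrow c$ implements $Y_1\leftarrow\alpha$ and β is the last coordinate of $\operatorname{dec}(c+c^0)$, then $(\alpha,\beta)\in P_q$. Conversely, if $(\alpha,\beta)\in P_q$ for some β, then $Y_1\leftarrow\alpha$ has an implementation.*

(Proof: Appendix A.)

Thus $\tau_q$ gives a strong abstraction exactly when $\forall\alpha\,\exists\beta\,\forall\xi>0\,\exists\delta\ (q=0)$. Appendix B writes every $\Pi^1_3$ sentence in this form with an elementary $q$, which proves Theorem 1.

**Corollary 2 (Independence).** *There is an elementary analytic mapping $\tau:\mathbb R^n\to\mathbb R^3$ of full rank such that $O_3$ is a strong τ-abstraction of $O_n$ if and only if every real belongs to $L$. The abstraction holds under $V=L$. It fails after adding a Cohen real, and whenever the continuum hypothesis fails. If ZFC is consistent, it neither proves nor refutes the abstraction.*

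*Proof.* By a theorem of Gödel, the set of reals in $L$ is $\Sigma^1_2$ (Jech, 2003, Chapter 25). Hence "every real belongs to $L$" is $\Pi^1_3$. This sentence holds in $L$, fails in a Cohen extension, and implies the continuum hypothesis. Apply Theorem 1. □

Even when ZFC proves that implementations exist, they may admit no reasonable selection.

**Theorem 3 (No Borel or compositional implementation).** *There is an elementary analytic mapping $\tau:\mathbb R^n\to\mathbb R^3$ of full rank for which ZFC proves the following. The model $O_3$ is a strong τ-abstraction of $O_n$. No implementation rule is Borel. No domain $D\subseteq\mathcal I_L^\tau$ with $\omega_\tau(D)=\mathcal I_H^*$ satisfies $\mathrm{Comp}_D$.*

*Proof sketch.* Choose $q$ so that every section of $P_q$ is nonempty but no Borel function selects from the sections. By Proposition 3.1, a Borel rule would give such a function. Composition fails because implementations of $Y_2\leftarrow0$ and $Y_3\leftarrow0$ overwrite each other completely. The proof is in Appendix B.

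In the example of Anonymous (2026), discarding all but the diagonal interventions restores composition. Theorem 3 shows that no repair of this kind is available in general.

## 4 CONDITIONS THAT REMOVE THE DEPENDENCE

Which features of the example are needed? A *continuous instance* consists of two acyclic models with real-valued variables, Euclidean context spaces, and continuous mechanisms, together with continuous τ and $\tau_{\mathcal U}$. We code an instance by one real that lists the values of these functions at rational points.

**Theorem 4 (Upper bounds for continuous instances).** *Strong abstraction is a $\Pi^1_3$ property of a continuous instance. Under any one of the following conditions, it is equivalent to a $\Pi^1_2$ property, and forcing cannot change its truth value:*

- *(a) $m\le2$;*
- *(b) $M_L$ is fully reachable;*
- *(c) τ is constructive.*

*Under (b) or (c), every strong abstraction has a Borel implementation rule.*

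*Proof sketch.* Only coverage needs three quantifier blocks. The third block checks that a cylinder image omits no point. Under (a), the relevant images are intervals, so unboundedness suffices. Under (b), consistency supplies a preimage of each point. Under (c), coverage follows from surjectivity. The proof is in Appendix C.

Theorem 1 therefore reaches the highest possible level, with the fewest possible high-level variables. Condition (b) holds for additive noise with unrestricted range. In particular, the Gaussian model of Anonymous (2026) could not replace $O_n$ in Corollary 2, for any continuous high-level model and context map.

## 5 VERIFYING ABSTRACTION BETWEEN FINITE MODELS

In a *circuit instance*, each variable ranges over the bit strings of a specified length, and so does each context. The mechanisms, τ, and $\tau_{\mathcal U}$ are Boolean circuits. Each mechanism reads the context and the earlier variables in a given order.

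**Theorem 5 (Exact complexity).** *Deciding whether a circuit instance satisfies both the row condition and the column condition is complete, under polynomial-time many-one reductions, for the class shown.*

| | Strong abstraction | Abstraction on $\mathcal J_\tau$, or on $\mathcal J_\tau^{\rm rel}$ |
|---|---|---|
| No further condition | $\Pi_4^p$ | $\Pi_4^p$ |
| $M_L$ fully reachable | $\Pi_3^p$ | $\Pi_3^p$ |
| τ constructive | $\Pi_3^p$ | $\Pi_2^p$ |

*The lower bounds hold when the row condition is promised. Those in the first row hold for binary variables, zero models, and monotone τ.*

By Theorem 3 of Anonymous (2026), writing $\mathrm{Comp}_{\mathcal J_\tau}$ in the last row gives the same yes-instances. The table thus measures the effect of both proposals in that paper, composition and domain restriction.

*Proof sketch.* Between binary zero models, every canonical intervention of a monotone mapping is consistent, because the least point of a cylinder maps to the least point of its image. Only coverage remains. As in Section 3, a control block names a high-level intervention and a witness β. We use codewords of constant weight, which keeps τ monotone and forces an implementation to commit to one witness. Coverage then expresses $\forall\alpha\,\exists\beta\,\forall\gamma\,\exists\delta\ \varphi$. Appendix D proves all six entries.

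**Corollary 6 (Limits on characterizations).** *If ZFC is consistent, it does not prove any $\Sigma^1_3$ condition equivalent to strong abstraction on continuous instances. Unless the polynomial hierarchy collapses, no $\Sigma_4^p$ condition is equivalent to strong abstraction on circuit instances.*

*Proof.* A provably equivalent $\Sigma^1_3$ condition would hold in $L$ for the instance in Corollary 2. By Shoenfield's theorem, its witness would remain valid in a Cohen extension, where the abstraction fails. The second claim follows from Theorem 5. □

These classes contain the natural candidates for a normal form. Consider a condition asserting that there exist finitely many continuous auxiliary maps, such as changes of coordinates, for which certain laws hold at all states, contexts, and interventions. The laws may be Boolean combinations of equations and statements $\omega_\tau(i)=h$, as composition preservation is. Since $\omega_\tau(i)=h$ is $\Pi^1_1$ (Appendix C), the condition is $\Sigma^1_3$. Its analogue with auxiliary circuits of polynomial size is in $\Sigma_4^p$. Such conditions can be necessary or sufficient for strong abstraction, but Corollary 6 excludes their being both.

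## 6 RELATED WORK

**Strong and constructive abstraction.** The definitions are due to Beckers & Halpern (2019). Massidda et al. (2024) obtain constructivity for linear models under further assumptions. The closest work is Anonymous (2026). Its log-sum-exp mechanism makes partial assignments non-canonical by bounding an output on one side, and our decoder develops that idea. Its sum and XOR examples exhibit inconsistent implementations of the empty intervention. Appendix D.3 turns that observation into a reduction. We know of no earlier complexity classification for strong τ-abstraction.

**Implementations and expressivity.** Lorenz & Tull (2026) distinguish abstractions that map interventions upward from those that map queries downward. Theorem 3 shows that the canonical upward map can lack a Borel right inverse. Sutter et al. (2025) show that unrestricted alignments make the existence of an abstraction uninformative. We study verification of a given mapping.

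**Complexity in causal models.** Versions of actual causation are complete for $\Sigma_2^p$ and $D_2^p$ (Eiter & Lukasiewicz, 2002; Aleksandrowicz et al., 2017). Our reductions start from quantified Boolean formulas (Stockmeyer, 1976). Placing an arbitrary function on one weight level of a monotone function is the slice technique of Berkowitz (1982).

**Independence for explicit objects.** Ben-David et al. (2019) give a learning problem whose learnability is independent of ZFC. Hanson (2025) combines Diophantine representations with descriptive set theory to obtain an explicit function whose measurability is independent; see also Hanson & Watson (2026). Lemma B.1 follows this method, with the sine function defining the integers as in Richardson (1968). The descriptive set theory we use is classical. The new step is Proposition 3.1, which expresses the quantifiers through an analytic full-rank mapping while keeping every canonical intervention consistent.

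**Limitations.** These are worst-case results. The analytic examples use deterministic models, and we do not compute the dimension $n$ in Corollary 2. We do not claim that $\Pi^1_2$ is optimal in Theorem 4. The upper bounds take the context map as given. The lower bounds in the last two rows of Theorem 5 use variables with exponentially many values, and that theorem does not concern explicit truth tables.

## 7 CONCLUSION

For an elementary analytic mapping between deterministic models, being a strong abstraction can depend on the axioms of set theory. For circuits, the property is $\Pi_4^p$-complete. In both cases the hardest part is coverage, the hypothesis under which composition characterizes constructivity. Constructivity reduces coverage to surjectivity, and together with a restricted domain it lowers the finite problem by two levels.

## AI USE STATEMENT

An AI system produced the results and text of this paper. The proofs have not been checked by a proof assistant.

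## A PROOF OF PROPOSITION 3.1

All denominators and all arguments of logarithms in (2)–(5) are positive, so $\tau_q$ is analytic.

### A.1 The components

**The decoder.** Put $\Sigma=\sum_re^{x_r}$ and $v_l=x_l-x_0$. The map $x\mapsto(\Sigma,v)$ is a diffeomorphism onto $(0,\infty)\times\mathbb R^\ell$, and $\operatorname{dec}_l=\tanh(v_l)/\Sigma$. Hence dec has rank $\ell$ everywhere. It is surjective, since

$$\Sigma=(1+\|p\|^2)^{-1},\qquad v_l=\operatorname{artanh}(\Sigma p_l)\tag{6}$$

defines a preimage of $p$. We also have

$$\operatorname{dec}(0)=0,\qquad \|\operatorname{dec}(x)\|_\infty\le e^{-x_r}\quad\text{for every }r.\tag{7}$$

**The controls.** The vector λ ranges over $\{\lambda\ge0:\sum_j\lambda_j=9\}$. All its entries are positive at $p=0$. The map $a\mapsto\nu$ is a diffeomorphism onto $\{\nu:\sum_je^{\nu_j}>9\}$, with inverse $a_j=\nu_j+\log(1-9/\sum_le^{\nu_l})$. We may therefore use $(\nu,b,\theta,\beta)$ as coordinates for $p$. At every $p$,

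$$\max_j\lambda_j\ge3,\qquad\max_j\nu_j>\log3>1.\tag{8}$$

Let $p^0$ have $\nu=(2,2,0)$, $b=(-\tfrac12,-\tfrac12,0)$, $\theta=(-1,-1)$, and $\beta=0$. There $\lambda=(0,0,9)$ and $u=0$. Define $c^0$ to be the preimage of $p^0$ given by (6). Its entries are elementary constants. Equation (4) gives

$$o(p,0)=0\quad\text{for every }p,\tag{9}$$

so $\tau_q(0)=u(p^0)=0$.

**Lemma A.1 (The punctured plane).** *For fixed $p$, the image of $o(p,\cdot)$ is $\mathbb R\times\Omega(u_1,\beta)$, where*

$$\Omega(\alpha,\beta)=\mathbb R^2\setminus\{(\xi,0):\xi>0\text{ and }q(\alpha,\beta,\xi,\cdot)\text{ has no zero}\}.$$

*Proof.* The coordinate $o_1=s$ varies independently of the other two. For fixed γ, the value η is nonnegative. It attains every positive value, by taking $t=1$ and varying ρ. It attains zero exactly when $\gamma=0$ or $q(u_1,\beta,\gamma^2,\cdot)$ has a zero.

Identify $\mathbb R^2$ with $\mathbb C$. Then $(o_2,o_3)$ is the square of $(\gamma,\eta)$. Squaring maps the open upper half-plane onto $\mathbb C\setminus[0,\infty)$ and maps $(\gamma,0)$ to $(\gamma^2,0)$. □

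In particular, $(o_1,o_2)$ and $(o_1,o_3)$ are always onto $\mathbb R^2$, while $(o_2,o_3)$ is onto exactly when $(u_1,\beta)\in P_q$. Each $o_j$ is onto $\mathbb R$, and a real polynomial of degree two is not. Hence (5) gives

$$T_j(p,\cdot)\text{ is constant}\iff\lambda_j=0,\qquad
T_j(p,\cdot)\text{ is onto }\mathbb R\iff\lambda_j>0\text{ and }\nu_j=0.\tag{10}$$

In the first case $T_j=u_j=\nu_j+\nu_j^2b_j$. In the second, $u_j=0$ and $T_j=\lambda_jo_j$.

### A.2 The canonical domain

**Lemma A.2 (Possible supports).** *If $i$ is canonical and nonempty, and its cylinder image is not a point, then $\operatorname{supp}(i)=C$ and $\omega_{\tau_q}(i)$ assigns one or two variables.*

*Proof.* The cylinder image is $T(A\times B)$, where $A$ and $B$ are the sets of decoded control and data vectors allowed by $i$. If $i$ assigns a variable of a block, the corresponding set is bounded by (7). Otherwise it is the whole space.

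We first show that $\max_jT_j$ is bounded below on $A\times B$. If $A$ is bounded, then $u$ is bounded on $A$. At each point, (8) provides $j$ with $\nu_j>1$, and

$$T_j\ge u_j+\lambda_j(o_j+o_j^2)\ge u_j-9/4.$$

If $B$ is bounded, then all $|o_j|$ are at most some constant $H$ on $\mathbb R^9\times B$, because $0\le\eta\le e^\rho$. At each point, (8) provides $j$ with $\lambda_j\ge3$. Then $\log(\lambda_j+e^{b_j})\ge1$, and

$$T_j\ge\nu_j^2+\nu_j(1+\lambda_jo_j^2)+\lambda_jo_j\ge-\tfrac14(1+9H^2)^2-9H.$$

At least one of $A,B$ is bounded, so the image is not $\mathbb R^3$. It is a cylinder other than a point. It is therefore unbounded, and some $T_k$ is constant on $A\times B$.

Suppose $i$ assigns a variable of $Z$. It cannot also assign a variable of $C$, since the image would be bounded. Thus $A=\mathbb R^9$. Taking $\lambda_k=0$ and $\nu_k=2$ gives $T_k=2+4b_k$, which is not constant. Hence $i$ leaves $Z$ unassigned and $B=\mathbb R^{d+4}$.

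Suppose $i$ leaves a variable of $C$ unassigned. Sending that variable to $+\infty$ shows, by (7), that $0$ is in the closure of $A$. By continuity, $T_k(0,\cdot)$ is constant. This contradicts (10), since $\lambda_k>0$ at $p=0$. □

*Proof of Proposition 3.1.* Statement 3 follows from Lemma A.2 and the surjectivity established below.

*Consistency.* The empty intervention is consistent because $\tau_q(0)=0$. So is every intervention whose image is a point. By Lemma A.2, any other canonical intervention is $C\leftarrow c$, with some image $K\leftarrow y_K$. Its low-level solution is $(c,0)$, which has $\zeta=0$. For $j\in K$, the output is $y_j$. For $j\notin K$, equations (10) and (9) give $T_j=\lambda_jo_j=0$. This is the solution of $O_3$ under $K\leftarrow y_K$, proving statement 1.

*Implementations.* Let $K$ have one or two elements, and fix $y_K$ and β. Choose $p$ with this β and with

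$$\lambda_j=0,\quad\nu_j=2,\quad b_j=(y_j-2)/4\quad(j\in K),\qquad\lambda_j>0,\quad\nu_j=0\quad(j\notin K).$$

This is possible because $e^2+2>9$. Choose $c$ with $\operatorname{dec}(c+c^0)=p$. Under $C\leftarrow c$, we have $T_j=y_j$ on $K$ and $T_j=\lambda_jo_j$ off $K$. By Lemma A.1, this implements $K\leftarrow y_K$ whenever $K\ne\{1\}$. For $K=\{1\}$, it does so if $(y_1,\beta)\in P_q$.

Taking $K=\{2\}$ and varying $y_2$ shows that $\tau_q$ is surjective. The empty and total high-level interventions therefore have implementations too. This proves statement 2 and the converse in statement 4.

If $C\leftarrow c$ implements $Y_1\leftarrow\alpha$, then (10) gives $u_1=\alpha$ and $(T_2,T_3)=(\lambda_2o_2,\lambda_3o_3)$ with $\lambda_2,\lambda_3>0$. This pair is onto $\mathbb R^2$, so $(\alpha,\beta)\in P_q$ by Lemma A.1.

*Rank.* Use the coordinates $(\nu,b,\theta,\beta)$. The function $o_1$ does not depend on $p$, and $o_2,o_3$ depend on $p$ only through $u_1$ and β. Thus $o_j$ does not depend on $(\nu_j,b_j)$, and neither does $T_l$ for $l<j$. We have

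$$\frac{\partial T_j}{\partial b_j}=\frac{\nu_j^2e^{b_j}}{\lambda_j+e^{b_j}}>0\quad\text{if }\nu_j\ne0,\qquad
\frac{\partial T_j}{\partial\nu_j}=1+\lambda_jo_j^2>0\quad\text{if }\nu_j=0.$$

Choosing the appropriate column for each $j$ gives a triangular minor with positive diagonal. The decoders are submersions, so $\tau_q$ has rank 3. □

## B PROOFS OF THEOREMS 1 AND 3

We use three standard facts, all provable in ZFC.

- **Normal form** (Moschovakis, 2009, Chapters 3–4). Every lightface $\Pi^1_1$ relation on $\mathbb N^{\mathbb N}$ can be effectively written as
$$P(f,g)\iff\forall w\in\mathbb N^{\mathbb N}\ \exists l\ge1\ Q(f|l,g|l,w|l),\tag{11}$$
with $Q$ primitive recursive. Every $\Pi^1_3$ sentence can be effectively written as $\forall f\exists g\,P(f,g)$ with such a $P$.
- **The MRDP theorem** (Matiyasevich, 1993). Every computably enumerable subset of $\mathbb N^k$ is the projection of the set of natural-number zeros of an integer polynomial. The polynomial can be computed from an enumerating program.
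- **Hyperarithmetic reals** (Moschovakis, 2009, Chapters 3–4). The relation $g\in\Delta^1_1(f)$ is lightface $\Pi^1_1$, and each set $\Delta^1_1(f)$ is countable. If $F:\mathbb N^{\mathbb N}\to\mathbb N^{\mathbb N}$ is Borel and $f$ codes $F$, then $F(f)\in\Delta^1_1(f)$.

Let $\mathbb I$ be the set of positive irrationals. The continued fraction $f\mapsto[f_0;f_1+1,f_2+1,\dots]$ is a homeomorphism from $\mathbb N^{\mathbb N}$ onto $\mathbb I$. The extensions of a nonempty finite sequence $v$ correspond to $I_v\cap\mathbb I$, where $I_v$ is an open interval with nonnegative rational endpoints computable from $v$. Incomparable sequences give disjoint intervals.

For any real $x$, the sequences $v$ with $x\in I_v$ therefore form a chain. Let $\hat x\in\mathbb N^{\mathbb N}$ be their union, padded with zeros if it is finite. The map $x\mapsto\hat x$ is Borel. On $\mathbb I$, it inverts the continued fraction.

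**Lemma B.1 (Elementary coding).** *From a relation $P$ as in (11), one can compute an elementary analytic $q$ with the following properties.*

1. *If $\alpha\notin\mathbb I$, then $(\alpha,\beta)\in P_q$ for every β.*
2. *If $\alpha\in\mathbb I$ and $(\alpha,\beta)\in P_q$, then $P(\hat\alpha,\hat\beta)$.*
3. *If $\alpha,\beta\in\mathbb I$ and $P(\hat\alpha,\hat\beta)$, then $(\alpha,\beta)\in P_q$.*

*Proof.* Let $E\subseteq\mathbb R^3$ consist of the triples $(\alpha,\beta,\xi)$ for which at least one of the following holds:

- $\alpha\le0$, or α is rational, or ξ is rational;
- $(\alpha,\beta,\xi)\in I_v\times I_{v'}\times I_{v''}$ for some nonempty sequences of equal length satisfying $Q(v,v',v'')$.

Call a set *representable* if it equals $\{x:\exists\delta\ q(x,\delta)=0\}$, where $q$ is an integer polynomial in the real variables and in the sines of π times these variables. Representable sets are closed under projection. Products and sums of squares, with separate witness variables, give closure under finite unions and intersections. The conditions $x\in\mathbb Z$, $x\ge0$, and $x>0$ are represented by $\sin\pi x$, $x-\delta^2$, and $x\delta^2-1$. We may therefore use polynomial inequalities and existential quantifiers over integers. In particular, the first condition defining $E$ is representable.

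For the second condition, list the numerators and positive denominators of the six endpoints of each admissible box. These tuples form a computably enumerable set, which is representable by MRDP. Membership in the box is a conjunction of strict polynomial inequalities. Hence $E$ is represented by a computable choice of $q$, and

$$(\alpha,\beta)\in P_q\iff(\alpha,\beta,\xi)\in E\text{ for all }\xi>0.$$

Statement 1 is immediate. For statement 2, take any $w$ and the point $\xi\in\mathbb I$ with $\hat\xi=w$. The triple $(\alpha,\beta,\xi)$ must lie in an admissible box. Its three sequences are initial segments of $\hat\alpha,\hat\beta,w$, as required by (11). For statement 3, rational ξ satisfy the first condition. For $\xi\in\mathbb I$, applying (11) to $w=\hat\xi$ gives an admissible box containing the triple. □

*Proof of Theorem 1.* Write Φ as $\forall f\exists g\,P(f,g)$. Take $q$ from Lemma B.1 and put $\tau_\Phi=\tau_q$. This mapping is elementary. The lemma gives

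$$\Phi\iff\forall\alpha\,\exists\beta\ (\alpha,\beta)\in P_q.$$

By Proposition 3.1, the right side is equivalent to coverage, while surjectivity and consistency hold unconditionally. There is only one context map, and it is surjective. For the restricted domains, consistency is inherited and coverage is unchanged by (1). □

*Proof of Theorem 3.* The relation $g\notin\Delta^1_1(f)$ is lightface $\Sigma^1_1$. It can therefore be written as $\exists g'\,P(f,\langle g,g'\rangle)$, where $P$ is effectively closed and $\langle\cdot,\cdot\rangle$ interleaves sequences. Countability of $\Delta^1_1(f)$ shows that every section of $P$ is nonempty. Take $q$ from Lemma B.1. As above, $\tau_q$ gives a strong abstraction.

Suppose σ is a Borel implementation rule. Given $f$, let $\alpha\in\mathbb I$ satisfy $\hat\alpha=f$. By Proposition 3.1, $\sigma(Y_1\leftarrow\alpha)$ has the form $C\leftarrow c$, and its decoded coordinate β satisfies $(\alpha,\beta)\in P_q$. Lemma B.1 gives $P(f,\hat\beta)$. Let $F(f)$ be the first of the two sequences interleaved in $\hat\beta$. Then $F$ is Borel and $F(f)\notin\Delta^1_1(f)$ for every $f$. This fails when $f$ codes $F$.

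Finally, a domain with coverage contains implementations $i$ of $Y_2\leftarrow0$ and $k$ of $Y_3\leftarrow0$. Both have support $C$, so $i\circ k=i$. Hence $\omega_{\tau_q}(i\circ k)$ leaves $Y_3$ unassigned, whereas $\omega_{\tau_q}(i)\circ\omega_{\tau_q}(k)$ assigns it. □

## C PROOF OF THEOREM 4

For a low-level intervention $i$ and a high-level intervention $h$, write

$$\mathrm{Inc}(i,h):\ \ \tau(\operatorname{Rst}(i))\subseteq\operatorname{Rst}(h),\qquad
\mathrm{Con}(i,h):\ \ \forall e\ \ \tau(M_L^i(e))=M_H^h(\tau_{\mathcal U}(e)).$$

The next lemma applies to both continuous and finite instances.

**Lemma C.1 (When inclusion suffices).** *Let τ be surjective and suppose $\mathrm{Inc}(i,h)$. Then $\omega_\tau(i)=h$ in either of the following cases:*

1. *$M_L$ is fully reachable, and $\mathrm{Con}(\varnothing,\varnothing)$ and $\mathrm{Con}(i,h)$ hold.*
2. *$\operatorname{supp}(i)\cap R_j=\varnothing$ for every $j\notin\operatorname{supp}(h)$.*

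*Proof.* Take $y\in\operatorname{Rst}(h)$ and $x$ with $\tau(x)=y$. In case 1, choose $e$ with $M_L(e)=x$. Then $y=M_H(\tau_{\mathcal U}(e))$. Since $y$ agrees with $h$, it also solves the intervened equations. Thus $y=M_H^h(\tau_{\mathcal U}(e))=\tau(M_L^i(e))$, which lies in $\tau(\operatorname{Rst}(i))$.

In case 2, overwrite $x$ by $i$. The outputs outside $\operatorname{supp}(h)$ do not change, and the others agree with $h$ by $\mathrm{Inc}(i,h)$. The new state is a preimage of $y$ in $\operatorname{Rst}(i)$. □

Together with (1), the lemma has two consequences on each of the three domains.

**(C1)** Given surjectivity, consistency, and full reachability, coverage is equivalent to $\forall h\,\exists i\ [\mathrm{Inc}(i,h)\wedge\mathrm{Con}(i,h)]$. Every such $i$ implements $h$.

**(C2)** A constructive surjection has coverage. Indeed, if $\tau(x)\in\operatorname{Rst}(h)$ and $K=\operatorname{supp}(h)$, then $R_K\leftarrow x_{R_K}$ implements $h$.

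*Proof of Theorem 4.* By continuity, Inc and Con define closed sets of pairs $(i,h)$. They can be checked at rational values of the free coordinates and contexts, so they are arithmetical in the code, $i$, and $h$.

The condition $y\in\tau(\operatorname{Rst}(i))$ is also arithmetical. By compactness, it says that for some integer $N$, rational choices of the free coordinates in $[-N,N]$ give outputs arbitrarily close to $y$. Hence $\omega_\tau(i)=h$ is $\Pi^1_1$. The same argument applies to full reachability and to surjectivity of τ and $\tau_{\mathcal U}$.

Consistency is $\forall i,h\,[\omega_\tau(i)=h\Rightarrow\mathrm{Con}(i,h)]$, which is $\Pi^1_2$. Coverage is $\forall h\exists i\,[\omega_\tau(i)=h]$, which is $\Pi^1_3$. This proves the first claim.

Now assume surjectivity and consistency. Under (a), only interventions $h$ leaving exactly one variable free need to be checked. Given $\mathrm{Inc}(i,h)$, the image of the connected set $\operatorname{Rst}(i)$ is an interval in the line $\operatorname{Rst}(h)$. It is the whole line exactly when it is unbounded in both directions. This is arithmetical, so coverage is $\Pi^1_2$. Under (b), use (C1). Under (c), use (C2).

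Each of (a)–(c) is at most $\Pi^1_1$ and so persists in forcing extensions. The equivalence with a $\Pi^1_2$ formula therefore holds there too, and Shoenfield's theorem applies.

For a strong abstraction satisfying (b), consider the relation $\mathrm{Inc}\wedge\mathrm{Con}$. For one satisfying (c), consider $\mathrm{Inc}(i,h)$ together with $\operatorname{supp}(i)=R_{\operatorname{supp}(h)}$. Each relation is closed, has a nonempty section at every $h$, and contains only implementations. A Borel relation between Polish spaces with nonempty σ-compact sections has a Borel selector (Kechris, 1995, Theorem 18.18). This gives the rule. □

## D PROOF OF THEOREM 5

### D.1 Upper bounds

Inc, Con, and constructivity are in coNP. Surjectivity, full reachability, and $\omega_\tau(i)=h$ are in $\Pi_2^p$. The sets $R_j$ can be computed with an NP oracle. On each of the three domains, consistency is therefore in $\Pi_3^p$ and coverage is in $\Pi_4^p$. This gives the first row.

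For the second row, (C1) replaces coverage by a $\Pi_3^p$ condition. For the third, (C2) removes coverage, which gives $\Pi_3^p$ on the full domain.

For a constructive surjection, Lemma C.1 and disjointness of the $R_j$ give

$$i\in\mathcal J_\tau\text{ and }\omega_\tau(i)=h\iff\mathrm{Inc}(i,h)\text{ and }\operatorname{supp}(i)\cap R_j=\varnothing\text{ for all }j\notin\operatorname{supp}(h).$$

The right side is decidable with an NP oracle, as is the extra condition defining $\mathcal J_\tau^{\rm rel}$. Consistency on either restricted domain is thus in $\Pi_2^p$.

For the lower bounds, we use that truth of Boolean formulas with $k$ alternating quantifier blocks, starting with $\forall$, is $\Pi_k^p$-complete (Stockmeyer, 1976). Below, $\alpha,\beta,\gamma,\delta$ are nonempty bit strings. Every circuit described can be built in polynomial time.

### D.2 Hardness for the first row

Take a sentence $\forall\alpha\exists\beta\forall\gamma\exists\delta\ \varphi$. Add two bits to γ and make φ true whenever they agree. This preserves the truth value. It also ensures that γ has at least two bits and that φ holds when γ is all zeros or all ones.

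All variables are binary, and both models are zero models. Write a high-level state as $y=(y_1,y_2,\alpha,\gamma)\in\{0,1\}^m$. The *test intervention* $h_\alpha$ assigns $(0,1,\alpha)$ to the initial coordinates and leaves γ free. For any $h$, let $h^-$ and $h^+$ be the least and greatest points of $\operatorname{Rst}(h)$.

Encode pairs $(h,\beta)$ by strings of a fixed length $N$, using two bits per high-level variable. Let $N'$ be the length of a pair $(y,\delta)$. Write $[v]$ for a string $v$ followed by its bitwise complement, and $|v|$ for Hamming weight. A low-level state is $(c,z)\in\{0,1\}^{2N}\times\{0,1\}^{2N'}$.

Say that $(h,\beta)$ *accepts* $(y,\delta)$ if $y\in\operatorname{Rst}(h)$ and, when $h$ is a test, $\varphi(\alpha,\beta,\gamma,\delta)$ holds for the strings $\alpha,\gamma$ in $y$. Define

$$G_{h,\beta}(z)=\begin{cases}h^+&|z|>N',\\ y&z=[y,\delta]\text{ and }(h,\beta)\text{ accepts }(y,\delta),\\ h^-&\text{otherwise},\end{cases}
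\qquad
\tau(c,z)=\begin{cases}1^m&|c|>N,\\ G_{h,\beta}(z)&c=[h,\beta],\\ 0^m&\text{otherwise}.\end{cases}$$

*Consistency.* If $z\le z'$ and $z\ne z'$, then $|z|<N'$ or $|z'|>N'$. All values of $G_{h,\beta}$ lie between $h^-$ and $h^+$, so $G_{h,\beta}$ is monotone. The same argument in $c$ shows that τ is monotone. An intervened zero model returns the least point of the cylinder. Every canonical intervention is therefore consistent.

*Implementations.* If $h$ is not a test, the image of $G_{h,\beta}$ is $\operatorname{Rst}(h)$, so assigning $c=[h,\beta]$ implements $h$. Taking $h=\varnothing$ shows that τ is surjective. For a test, the padding gives

$$\operatorname{im}G_{h_\alpha,\beta}=\{(0,1,\alpha,\gamma):\exists\delta\ \varphi(\alpha,\beta,\gamma,\delta)\}.\tag{12}$$

Thus coverage holds if the sentence is true.

*No other implementations.* Suppose $i$ implements $h_\alpha$. Its image contains neither $0^m$ nor $1^m$. Hence $c$ is a codeword, of weight $N$, throughout $\operatorname{Rst}(i)$. No bit of $c$ can be free, so $i$ assigns $c=[h,\beta]$ for one pair $(h,\beta)$. In particular, $\operatorname{Rst}(h_\alpha)\subseteq\operatorname{Rst}(h)$.

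The image has at least four points, so two of them differ from both $h^-$ and $h^+$. They come from distinct strings $z,z'$ of weight $N'$ allowed by $i$. The strings $z\wedge z'$ and $z\vee z'$ are also allowed, and they map to $h^-$ and $h^+$. The cylinder $\operatorname{Rst}(h_\alpha)$ contains these two points and hence all of $\operatorname{Rst}(h)$. Thus $h=h_\alpha$, and (12) gives $\forall\gamma\exists\delta\ \varphi(\alpha,\beta,\gamma,\delta)$.

Coverage is therefore equivalent to the sentence. By (1), this proves $\Pi_4^p$-hardness on all three domains.

### D.3 Hardness on the full domain in the last two rows

Take a sentence $\forall\alpha\exists\gamma\forall\delta\ \neg\varphi$. There are two low-level variables, with values $x_1=(\alpha,t)$ and $x_2=(\gamma,\delta,s)$, where $s,t$ are bits. There is one high-level variable, given by

$$\tau(x_1,x_2)=\big(\gamma,\ t\vee(s\wedge\varphi(\alpha,\gamma,\delta))\big).$$

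Use $X_1=E_1$, $X_2=E_2$, $Y=U$, and $\tau_{\mathcal U}=\tau$. The low-level model is fully reachable. The mapping is constructive and surjective, so coverage holds. The empty intervention is consistent.

The only high-level cylinders are points and the whole space. Strong abstraction can therefore fail only through a nonempty intervention with full image. Assigning $X_2$ fixes γ, and assigning $X_1\leftarrow(\alpha,1)$ fixes the last bit. Neither has full image.

The remaining intervention $X_1\leftarrow(\alpha,0)$ has full image exactly when $\forall\gamma\exists\delta\ \varphi(\alpha,\gamma,\delta)$. In that case it implements the empty intervention. It is then inconsistent, since it changes the output in a context with $t=1$ and $s=0$. The abstraction is thus strong exactly when the sentence is true.

### D.4 Hardness on the restricted domains in the last two rows

**Fully reachable models.** Take a sentence $\forall\alpha\exists\beta\forall\gamma\ \varphi$. By padding, assume that α has at least two bits and that φ ignores the first bit $\gamma_1$ of γ. The low-level variables are $W=(t,\beta)$ with $t$ a bit, $Z_1=\gamma$, a string $Z_2$ of the same length as α, and a bit $Z_3$. Put $\tau_j=z_j\oplus g_j$ for $j=1,2,3$, where

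$$g_1=0,\qquad g_2=(\neg t\wedge\gamma_1,0,\dots,0),\qquad g_3=t\wedge\gamma_1\wedge\neg\varphi(z_2,\beta,\gamma).$$

Use the equations $W=E_0$, $Z_j=E_j\oplus g_j$, and $Y_j=U_j$, with $\tau_{\mathcal U}(e)=(e_1,e_2,e_3)$. The low-level model is acyclic and fully reachable, and both mappings are surjective.

Let $i\in\mathcal J_\tau$ implement an intervention with support $K$. We claim that $i$ assigns $Z_j$ exactly when $j\in K$. If $Z_j$ is free, then $\tau_j$ varies, so $j\notin K$. Conversely:

- Assigning $Z_1$ fixes $\tau_1$.
- Assigning $Z_2$ leaves $\tau_2$ at most two of its four or more values, so canonicity forces $2\in K$.
- The variable $Z_3$ is relevant to $\tau_3$ alone, so $\mathcal J_\tau$ permits assigning it only if $3\in K$.

For $j\notin K$, the equation for $Z_j$ is thus intact and gives $\tau_j=e_j$. Consistency holds on $\mathcal J_\tau$ and hence on $\mathcal J_\tau^{\rm rel}$.

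Now consider coverage of $K\leftarrow y_K$. If $3\notin K$, assign $Z_K\leftarrow y_K$ and any value of $W$ with $t=1$. If $K$ is $\{3\}$ or $\{1,3\}$, do the same with $t=0$. Total interventions are covered by surjectivity.

It remains to implement $(Y_2,Y_3)\leftarrow(\alpha,y_3)$. An implementation must leave $Z_1$ free and assign $Z_2$ and $Z_3$. It must also assign $W=(1,\beta)$ for some β, because $\tau_2$ varies with $\gamma_1$ when $t=0$. Then $Z_2=\alpha$, and the states with $\gamma_1=0$ force $Z_3=y_3$. This assignment is an implementation exactly when $\forall\gamma\ \varphi(\alpha,\beta,\gamma)$. By (1), coverage on either restricted domain is equivalent to the sentence. This proves $\Pi_3^p$-hardness.

**Constructive mappings.** Take a sentence $\forall\gamma\exists\delta\ \varphi$. Use one variable at each level, with $X=E$, $Y=U$, and

$$\tau_{\mathcal U}(\gamma,\delta,s)=\tau(\gamma,\delta,s)=\big(\gamma,\ s\wedge\varphi(\gamma,\delta)\big).$$

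The mapping is constructive, and every intervention is empty or total. The abstraction therefore holds exactly when τ is surjective, which is exactly when the sentence is true. This proves $\Pi_2^p$-hardness and completes the proof of Theorem 5. □
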